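\documentclass[11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\lambda}
\newcommand{\J}{\mathcal{J}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{asu}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}

\begin{document}

\title{Convergence of Minorization-Maximization Learning via a Monotone Slope}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Krishnan, Le Cadre and Bu\v si\'c that minorization-maximization learns a potential-optimal equilibrium of a concave coordination game. The proof follows one quantity, the slope of the chord from the current iterate to a maximum of the potential. Each step shortens the distance to the maximizer by at least the new slope, and the slope never increases. These two facts give the exponential rate in the regularized game and the $1/k$ rate in the unregularized game, both with the best possible constants. No subgradients or weighted Lyapunov functions are needed.
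\end{abstract}

\section{Introduction}
\noindent When agents share a collective benefit and each also receives a private reward, their game has a weighted potential, and every maximizer of the potential is a Nash equilibrium. If the collective benefit is not differentiable, best responses can stall at an equilibrium of lower potential. Krishnan, Le Cadre and Bu\v si\'c~\cite{KLB} avoid this with a minorization-maximization (MM) scheme, which repeatedly maximizes the potential minus $\beta$ times the squared distance to the current joint strategy.

Their main result~\cite[Proposition 13]{KLB} has two parts. With a regularizer, the iterates converge exponentially to the unique maximizer of the potential. Without one, they converge to some maximizer, and the $k$th iterate is an $\epsilon(k)$-equilibrium with $\epsilon(k)\to0$. The proof in~\cite{KLB} also states explicit constants. In particular, it bounds the gap in potential after $k$ steps by
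\begin{align}\label{eq:target}
\frac{\beta\|\x(0)-\x^*\|^2}{2k},
\end{align}
where $\x^*$ is a maximizer.

In this paper, we prove both parts, with explicit constants, from a single lemma. Place the maximizer at the origin, and let one step lead from $\x$ to $\y$. We compare $\y$ with two kinds of competitors, the points $t\y$ and the points $t\x$. The first comparison is classical. The second takes only the triangle inequality, and it replaces the Lyapunov functions used in the shortest known proofs of~\eqref{eq:target}.

\section{Literature Review}
\noindent The MM scheme of~\cite{KLB} is, as noted there, the proximal point algorithm of Martinet~\cite{Mar} and Rockafellar~\cite{Roc}. The exponential rate under strong concavity goes back to~\cite{Roc}. G\"uler~\cite{Gul} obtained a $1/k$ rate with twice the constant in~\eqref{eq:target}. The proof in~\cite{KLB} treats the two parts separately, using subdifferential calculus, and telescopes squared distances in the second part. At that point it takes $\beta(\x(k+1)-\x(k))$ as a subgradient, where the optimality condition gives $2\beta(\x(k+1)-\x(k))$. With the factor restored, the argument gives G\"uler's constant.

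The bound~\eqref{eq:target} is nevertheless true, and cannot be improved. Taylor, Hendrickx and Glineur~\cite[Theorem 4.1]{THG} proved this with a dual certificate for a semidefinite program. The simplest proofs that we know use a Lyapunov function. Chewi~\cite[Exercise 8.3]{Che} gives one that combines the squared gradient, the gap and the squared distance, with weights of order $k^2$, $k$ and $1$. Berg Thomsen et al.~\cite[Theorem 2]{BUGDT} obtain a Lyapunov proof from a computer search for simple certificates. We compare our argument with this approach in Section~\ref{sec:compare}.

Other works relax concavity. In~\cite{KMLB}, MM learning is analyzed for smooth potentials under a proximal Polyak-\L ojasiewicz inequality. The proximal point algorithm for quasar-convex functions is studied in~\cite{BLL} and~\cite{ABKLY}.

Several steps below are borrowed. The comparison with $t\y$ is the usual derivation of the proximal inequality; see for example~\cite[Proposition 15]{BLL}. Following it with the Cauchy-Schwarz inequality is how~\cite{KLB} obtains the exponential rate. The passage from a convergent subsequence to the whole sequence is the standard Fej\'er argument, also used in~\cite{KLB}. The monotonicity of the slope, and its use to prove~\eqref{eq:target}, are new to the best of our knowledge.

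\subsection{Contributions}
\begin{enumerate}
\item We give a self-contained proof of~\cite[Proposition 13]{KLB}, in which one lemma serves both the regularized and the unregularized game.
\item We obtain the sharp bound~\eqref{eq:target} from an unweighted telescoping sum of distances. Concavity is used only on segments that end at a maximizer.
\end{enumerate}

\subsection{Structure of the paper}
\noindent Sections~\ref{sec:model}--\ref{sec:learning} set up the game, its potential and the learning scheme. Section~\ref{sec:conv} contains the proof. Section~\ref{sec:examples} gives two examples, and Section~\ref{sec:concl} concludes.

\section{Game Model}\label{sec:model}
\noindent We use the model of~\cite{KLB}. Player $i\in\{1,\dots,N\}$ picks $x_i\in\X_i\subset\mathbb R$. Joint strategies are written $\x=(x_i,\x_{-i})\in\X:=\prod_j\X_j$, and $\|\cdot\|$ is the Euclidean norm. For $\e\ge0$, the game $\G^{\e}$ has utilities
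\begin{align}
J_i^{\e}(\x)\triangleq a_i\big(\J(\x)+\e H(\x)\big)+G_i(x_i),\qquad
G_i(x_i)\triangleq\sum_{m=1}^M\tilde q_m\,V_i(\mathcal R_i(x_i,\xi_m)),
\end{align}
with $a_1\ge\dots\ge a_N>0$. Here $\J$ is the collective benefit and $H$ is the regularizer. The term $G_i$ is the prospect theoretic value of a random reward $\mathcal R_i$, under a value function $V_i$ and distorted probabilities $\tilde q_m\ge0$ on the outcomes $\xi_m$.

\begin{asu}\label{asu:sets}
Each $\X_i$ is a non empty compact interval.
\end{asu}
\begin{asu}\label{asu:concave}
The functions $\J$, $H$ and $V_i(\mathcal R_i(\cdot,\xi_m))$ are continuous and concave. For some $\mu>0$, all $\x,\y\in\X$ and all $t\in[0,1]$,
\begin{align}\label{eq:strong}
H(t\x+(1-t)\y)\ge tH(\x)+(1-t)H(\y)+\frac{\mu}{2}t(1-t)\|\x-\y\|^2 .
\end{align}
\end{asu}
In~\cite{KLB}, strong concavity with modulus $\mu$ is stated as a gradient inequality. Applying that inequality at $t\x+(1-t)\y$, towards $\x$ and towards $\y$, and averaging with weights $t$ and $1-t$ gives~\eqref{eq:strong}. We do not need the sign or the differentiability of $H$.

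\begin{defn}
A point $\x\in\X$ is an $\epsilon$-equilibrium of $\G^{\e}$ if $J_i^{\e}(x,\x_{-i})\le J_i^{\e}(\x)+\epsilon$ for every $i$ and every $x\in\X_i$. If this holds with $\epsilon=0$, it is a Nash equilibrium.
\end{defn}

\section{Existence of Nash Equilibria}
\noindent The weighted potential~\cite{MS} of the game is
\begin{align}
\Phi^{\e}(\x)\triangleq\J(\x)+\e H(\x)+\sum_{j=1}^N\frac{1}{a_j}G_j(x_j).
\end{align}
Being continuous on a compact set, it attains its maximum $\Phi^{\e\star}$ on a non empty set $\Gamma^{\e}$.

\begin{lem}\label{lem:gap}
Every $\x\in\X$ is an $\epsilon$-equilibrium of $\G^{\e}$ with $\epsilon=a_1(\Phi^{\e\star}-\Phi^{\e}(\x))$.
\end{lem}
\begin{proof}
A deviation by player $i$ does not change $G_j(x_j)$ for $j\ne i$. Hence
\[
J_i^{\e}(x,\x_{-i})-J_i^{\e}(\x)=a_i\big(\Phi^{\e}(x,\x_{-i})-\Phi^{\e}(\x)\big)\le a_1\big(\Phi^{\e\star}-\Phi^{\e}(\x)\big).\qedhere
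\]
\end{proof}
Thus, the points of $\Gamma^{\e}$ are Nash equilibria. They are called \emph{potential-optimal}.

\section{Learning Dynamics for Nash Equilibria}\label{sec:learning}
\begin{defn}
Given $\beta>0$ and $\x(0)\in\X$, iterative MM (IMM) generates
\begin{align}\label{eq:IMM}
\x(k+1)=\arg\max_{\z\in\X}\big\{\Phi^{\e}(\z)-\beta\|\z-\x(k)\|^2\big\},\qquad k\ge0.
\end{align}
\end{defn}
The minorizer in braces is continuous and strictly concave, so it has exactly one maximizer on $\X$.

\section{Convergence of Learning Dynamics}\label{sec:conv}
\subsection{Convergence of Iterative MM}
\noindent Fix $\e\ge0$ and any $\x^*\in\Gamma^{\e}$, and translate the coordinates so that $\x^*=\mathbf 0$. Define the scaled modulus, the scaled gap and the \emph{slope},
\begin{align}
\rho\triangleq\frac{\e\mu}{2\beta},\qquad
g(\z)\triangleq\frac{\Phi^{\e\star}-\Phi^{\e}(\z)}{2\beta}\ge0,\qquad
s(\z)\triangleq\frac{g(\z)}{\|\z\|},
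\end{align}
with $s(\mathbf 0)\triangleq0$. Let $\z\in\X$ and $t\in[0,1]$. Since $g(\mathbf 0)=0$, Assumptions~\ref{asu:sets} and~\ref{asu:concave} give $t\z\in\X$ and
\begin{align}\label{eq:ray}
g(t\z)\le t\,g(\z)-\frac{\rho}{2}t(1-t)\|\z\|^2 .
\end{align}

\begin{lem}\label{lem:step}
If one step of IMM leads from $\x$ to $\y$, then
\begin{enumerate}
\item $s(\y)+\left(1+\frac{\rho}{2}\right)\|\y\|\le\|\x\|$,
\item $s(\y)\le s(\x)$.
\end{enumerate}
\end{lem}
\begin{proof}
Both claims are trivial for $\y=\mathbf 0$, so let $\y\ne\mathbf 0$. By~\eqref{eq:IMM},
\begin{align}\label{eq:compare}
g(\y)-g(\z)\le\tfrac12\|\z-\x\|^2-\tfrac12\|\y-\x\|^2\qquad\forall\,\z\in\X.
\end{align}
First take $\z=t\y$ with $0<t<1$. Using~\eqref{eq:ray} on the left, expanding the right, and dividing by $1-t$, we get
\[
g(\y)+\frac{\rho t}{2}\|\y\|^2\le\langle\x,\y\rangle-\frac{1+t}{2}\|\y\|^2 .
\]
Let $t\to1$, use $\langle\x,\y\rangle\le\|\x\|\,\|\y\|$, and divide by $\|\y\|$. This is the first claim.

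Next take $\z=t\x$ with $t=\|\y\|/\|\x\|$, which lies in $(0,1]$ by the first claim. Then $\|\z-\x\|=\|\x\|-\|\y\|\le\|\y-\x\|$. So~\eqref{eq:compare} and~\eqref{eq:ray} give $g(\y)\le g(t\x)\le t\,g(\x)$, which is the second claim.
\end{proof}

We can now prove~\cite[Proposition 13]{KLB}, with explicit constants.

\begin{thm}\label{thm:main}
Let $(\x(k),k\ge0)$ be generated by IMM, and let $\x^*\in\Gamma^{\e}$.
\begin{enumerate}
\item (For $\e>0$): The point $\x^*$ is the only potential-optimal equilibrium of $\G^{\e}$, and for all $k\ge0$,
\begin{align}\label{eq:exp}
\|\x(k)-\x^*\|\le\Big(1+\frac{\e\mu}{2\beta}\Big)^{-k}\|\x(0)-\x^*\| .
\end{align}
\item (For $\e=0$): The sequence has a limit in $\Gamma^0$, and for all $k\ge1$,
\begin{align}\label{eq:sub}
\Phi^{0\star}-\Phi^0(\x(k))\le\frac{\beta\|\x(0)-\x^*\|^2}{2k}.
\end{align}
Moreover, $\x(k)$ is an $\epsilon(k)$-equilibrium of $\G^0$ with $\epsilon(k)=a_1\beta\|\x(0)-\x^*\|^2/(2k)$.
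\end{enumerate}
\end{thm}
\begin{proof}
Write $d_k=\|\x(k)-\x^*\|$ and $s_k=s(\x(k))$.

(For $\e>0$): The left side of~\eqref{eq:ray} is non negative. Dividing by $t$ and letting $t\to0$ gives $s(\z)\ge\frac{\rho}{2}\|\z\|$. The first claim of Lemma~\ref{lem:step} then yields $(1+\rho)d_{k+1}\le d_k$, and~\eqref{eq:exp} follows. Thus every point of $\Gamma^{\e}$ is the limit of the same sequence, so there is only one.

(For $\e=0$): By Lemma~\ref{lem:step}, $s_k\le s_j\le d_{j-1}-d_j$ for $1\le j\le k$. Summing over $j$ gives $ks_k\le d_0-d_k$. Therefore
\begin{align}
k\,g(\x(k))=k\,s_kd_k\le(d_0-d_k)\,d_k\le\frac{d_0^2}{4},
\end{align}
which is~\eqref{eq:sub}. Lemma~\ref{lem:gap} gives $\epsilon(k)$. By compactness, a subsequence of the iterates tends to some $\hat\x\in\X$, and $\hat\x\in\Gamma^0$ by~\eqref{eq:sub} and continuity. Lemma~\ref{lem:step}, applied with $\x^*=\hat\x$, shows that $\|\x(k)-\hat\x\|$ is non increasing. Hence $\x(k)\to\hat\x$.
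\end{proof}

The bounds~\eqref{eq:exp} and~\eqref{eq:sub} are exactly those displayed in the proof in~\cite{KLB}. The formula for $\epsilon(k)$ there has no factor $a_1$. Example~\ref{ex:sharp} shows that this factor cannot be dropped when $a_1>1$.

\subsection{Comparison with the Lyapunov Argument}\label{sec:compare}
\noindent Let $\e=0$, $g_k=g(\x(k))$ and $v_k=\|\x(k)-\x(k-1)\|$. In this notation, the Lyapunov function of~\cite{Che} is $k^2v_k^2+2kg_k+d_k^2$. To see that it decreases, one first derives three estimates from subgradient inequalities,
\begin{align}\label{eq:three}
d_k^2+2g_k+v_k^2\le d_{k-1}^2,\qquad g_k+v_k^2\le g_{k-1},\qquad v_k^2\le v_{k-1}^2,
\end{align}
and then adds them with weights $1$, $2(k-1)$ and $(k-1)^2$. A further estimate, $g_k\le v_kd_k$, and a completed square lead to~\eqref{eq:sub}.

The proof above has two estimates, each about a single step, and no weights to be found. It does not track the step lengths $v_k$, and its first estimate also gives the exponential rate. If one only wants $\epsilon(k)\to0$, even the second estimate can be omitted, since the first gives $\sum_{k\ge1}s_k\le d_0$ and $g_k\le d_0s_k$. On the other hand, the Lyapunov argument also bounds $v_k$ sharply, which ours does not. That bound is not part of the result of~\cite{KLB}.

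Our proof also assumes less. The rates~\eqref{eq:exp} and~\eqref{eq:sub} use concavity only through~\eqref{eq:ray}. They therefore hold for any continuous potential that satisfies~\eqref{eq:ray} at $\x^*$, with any choice of maximizer in~\eqref{eq:IMM}. For such star-concave potentials, \eqref{eq:sub} is half of the bound given by~\cite[Theorem 50(b)]{ABKLY}, while the estimates~\eqref{eq:three} can fail (Example~\ref{ex:star}).

\section{Examples}\label{sec:examples}
\noindent The first example shows that the constants of Theorem~\ref{thm:main} are attained. Its linear instance is adapted from~\cite{THG}.

\begin{exmp}\label{ex:sharp}
Take one player, with $\X_1=[0,1]$, $G_1=0$, $H(x)=-\mu x^2/2$ and $x(0)=1$. If $\e>0$ and $\J=0$, then $x(k)=(1+\rho)^{-k}$, and~\eqref{eq:exp} is an equality. If $\e=0$ and $\J(x)=-\beta x/K$ for an integer $K\ge1$, each of the first $K$ steps moves left by $1/(2K)$, so $x(K)=1/2$. Then~\eqref{eq:sub} is an equality at $k=K$, and deviating to $0$ gains the player exactly $a_1\beta/(2K)=\epsilon(K)$.
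\end{exmp}

The second example shows that Lemma~\ref{lem:step} applies where~\eqref{eq:three} does not.

\begin{exmp}\label{ex:star}
Let $g(\z)=\min(z_1,2z_2)$ on $[0,5]^2$. It satisfies~\eqref{eq:ray} with $\rho=0$. Start from $\x(0)=(4,\frac52)$. After adding $\frac12\|\z-\x(0)\|^2$, the branch $z_1$ has minimum $\frac72$, and the branch $2z_2$ has minimum $3$, attained at $(4,\frac12)$. Hence $\x(1)=(4,\frac12)$, and $g_1+v_1^2=5>4=g_0$.
\end{exmp}

\section{Conclusions and Future Work}\label{sec:concl}
\noindent We derived the convergence of MM learning, with sharp rates, by comparing each iterate with points on two segments that end at a potential-optimal equilibrium. The second comparison uses only that the step does not move away from the equilibrium, and that the penalty grows with the distance moved. This suggests trying the same argument for minorizers whose penalty is another increasing function of the distance.

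\begin{thebibliography}{99}
\bibitem{KLB} A.~Krishnan K.S., H.~Le Cadre, and A.~Bu\v si\'c, ``Learning equilibria in coordination games via minorization-maximization,'' arXiv:2605.13644, 2026.

\bibitem{Mar} B.~Martinet, ``R\'egularisation d'in\'equations variationnelles par approximations successives,'' \emph{Rev. Fran\c caise Informat. Recherche Op\'erationnelle}, vol.~4, pp.~154--158, 1970.

\bibitem{Roc} R.~T. Rockafellar, ``Monotone operators and the proximal point algorithm,'' \emph{SIAM J. Control Optim.}, vol.~14, no.~5, pp.~877--898, 1976.

\bibitem{Gul} O.~G\"uler, ``On the convergence of the proximal point algorithm for convex minimization,'' \emph{SIAM J. Control Optim.}, vol.~29, no.~2, pp.~403--419, 1991.

\bibitem{THG} A.~B. Taylor, J.~M. Hendrickx, and F.~Glineur, ``Exact worst-case performance of first-order methods for composite convex optimization,'' \emph{SIAM J. Optim.}, vol.~27, no.~3, pp.~1283--1313, 2017.

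\bibitem{Che} S.~Chewi, ``Lectures on optimization,'' arXiv:2605.07006, 2026.

\bibitem{BUGDT} D.~Berg Thomsen, M.~Upadhyaya, B.~Goujaud, A.~Dieuleveut, and A.~Taylor, ``Finding simple proofs for first-order optimization,'' arXiv:2607.08753, 2026.

\bibitem{KMLB} A.~Krishnan K.S., L.~Malfoy, H.~Le Cadre, and A.~Bu\v si\'c, ``Learning global equilibria in non-concave prospect theoretic games,'' arXiv:2611.12611, 2026.

\bibitem{BLL} J.~M.~M. de Brito, F.~Lara, and D.~Liu, ``Extending linear convergence of the proximal point algorithm: The quasar-convex case,'' arXiv:2509.04375, 2025.

\bibitem{ABKLY} M.~Ahookhosh, J.~M.~M. de Brito, A.~Kabgani, F.~Lara, and J.~Yuan, ``Quasar-convex optimization: Fundamental properties and high-order proximal-point methods,'' arXiv:2604.26735, 2026.

\bibitem{MS} D.~Monderer and L.~S. Shapley, ``Potential games,'' \emph{Games Econom. Behav.}, vol.~14, no.~1, pp.~124--143, 1996.
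\end{thebibliography}

\end{document}
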